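# From Robust to Lipschitz Networks for Inverse Problems: A Near-Square-Root Loss Unless NP ⊆ P/poly

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for deep solvers of inverse problems are often stated in terms of the largest spectral norm of the network Jacobian. This quantity stands in for robustness, the requirement that the reconstruction error be proportional to the noise. For unrestricted maps nothing is lost, because a robust solver exists exactly when a Lipschitz one does. We ask whether the same holds for neural networks of polynomial size.

We show that it does, up to a constant factor, if and only if NP ⊆ P/poly. Otherwise the worst-case loss with $q$ measurements is $q^{1/2-o(1)}$ for infinitely many $q$. More precisely, assume NP ⊄ P/poly and fix $\theta<1/2$. For infinitely many $q$, every normalized, full-rank, underdetermined forward operator of polynomial dimension admits a signal set that a polynomial-size ReLU network recovers exactly and robustly. Yet on a distribution over this set, polynomial-size networks with Jacobian norm $O(q^\theta)$ are asymptotically no more accurate than the pseudo-inverse. The same obstruction applies to every efficient certificate of local stability. Conversely, and unconditionally, every robust network can be made Lipschitz with error $\varepsilon$ and loss $O(\sqrt q\log(2/\varepsilon))$, so the exponent $1/2$ is optimal.

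## 1 Introduction

Many reconstruction tasks in imaging ask for a signal $x\in\mathcal X\subset\mathbb R^p$ given measurements

$$y=Ax+n, \tag{1}$$

where $A\in\mathbb R^{q\times p}$ is a known forward operator and $n$ is a perturbation. Two notions of stability are used for a solver of (1).

The first is *robustness*, familiar from compressed sensing [8]: the reconstruction error is at most $K\|n\|$. The second is a *Jacobian bound*. Amjad, Lyu and Rodrigues [1] control the generalization error of a network $f$ with Jacobian $J$ through

$$\Lambda_f=\sup_{y\in\operatorname{conv}(\mathcal Y)}\|J(y)\|,\qquad \Lambda_{f\circ a}=\sup_{y\in\operatorname{conv}(\mathcal Y)}\|J(y)A\|, \tag{2}$$

where $\mathcal Y$ is the set of possible measurements. They derive regularizers from these quantities.

Such an analysis is informative only if accurate networks with small Jacobian norms exist. There is a good reason to expect that they do. If some solver is $K$-robust, then the map $Ax\mapsto x$ is $K$-Lipschitz on $A\mathcal X$, and Kirszbraun's theorem [7] extends it to all of $\mathbb R^q$ with the same constant. This argument, however, says nothing about the size of a network that represents the extension.

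Our aim is to determine what a Jacobian bound costs when a small robust network is already available. We make the following contributions.

- We prove a lower bound for every normalized, full-rank, underdetermined operator. There is a signal set with a small robust network on which any accurate network with Jacobian norm well below $\sqrt q$ is polynomially as complex as satisfiability (Theorem 1).
- We give an unconditional conversion of robust networks into Lipschitz networks with the matching exponent (Theorem 2).
- We show that the complexity assumption is necessary (Theorem 3). The loss is therefore either bounded or has exponent exactly $1/2$, according to whether NP ⊆ P/poly (Corollary 1).
- We extend the lower bound from Jacobian bounds to all efficient certificates of local stability (Theorem 4).

Section 2 reviews related work and Section 3 fixes the setup. Section 4 states the main results, Section 5 draws consequences for regularization and certification, and Section 6 concludes. Proofs are in the appendix.

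**Notation:** $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. $A^+$ is the pseudo-inverse and $[N]=\{1,\dots,N\}$. To *clip* to an interval is to project each coordinate onto it.

## 2 Related Work

**Stability of learned solvers:** Jacobian and Lipschitz bounds motivate many regularizers and architectures [1, 9, 10]. Lipschitz decoders have been obtained from extension theorems, without bounds on their complexity [5, 6]. Robust networks are known for sparse recovery [3, 4]. Gottschling et al. [2] show that recovering signals whose difference lies near the kernel of $A$ forces instability. That obstruction is absent here, since $A$ is stably invertible on our signal sets. Colbrook et al. [3] exhibit stable networks that exist but cannot be computed by training. Our lower bound concerns the existence of small networks, however they are obtained.

**Computational limits on robustness:** There are classification tasks for which robust classifiers are hard to learn, or exist but are inefficient [12, 13]. In our problems an efficient robust solver exists and is known. Garg et al. [14] use signatures and error-correcting codes to resist computationally bounded perturbations. Our construction is related, but its robustness holds against all perturbations. Computing the Lipschitz constant of a given network is NP-hard [11], and a given network can conceal a backdoor [15]. Neither fact excludes a different, well-behaved network for the same task. Bubeck and Sellke [16] prove Lipschitz lower bounds for fitting noisy samples, and exponential query lower bounds are known for local Lipschitz filters [17]. We are not aware of an earlier separation between robust and Lipschitz networks of arbitrary polynomial size.

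**Other related work:** Our proofs use several existing ideas.

- Encoding a witness as a neighbourhood in a disperser follows Umans [18].
- Hard distributions are obtained by minimax, as in [19, 20].
- The upper bound is a multiscale form of randomized smoothing [21].
- Explicit convex-analytic versions of Kirszbraun's theorem appear in [22, 23].
- Approximate multiplication and shifted grids are standard in ReLU approximation [24, 25].

## 3 Setup

The signal set $\mathcal X$ is a nonempty subset of the unit ball. For a noise level $0\le\eta\le1$, let $\mathcal Y=\{Ax+n:x\in\mathcal X,\ \|n\|\le\eta\}$. The suprema in (2) are taken over points of differentiability. Our lower bounds hold for every such $\eta$, including $\eta=0$. Our upper bounds hold on all of $\mathbb R^q$.

A *network* is a feed-forward ReLU network with linear outputs and arbitrary depth and connectivity. It has *size* at most $S$ if it has at most $S$ nodes and edges, counting inputs and outputs, and its real weights and biases are at most $2^S$ in absolute value.

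By rounding the weights, a network can be evaluated on bounded inputs to precision $2^{-b}$ by a Boolean circuit of size polynomial in $S$ and $b$. This is the only property of the architecture that our lower bounds use. They therefore also cover other efficiently computable activations and unrolled algorithms.

**Definition 1.** A solver $g:\mathbb R^q\to\mathbb R^p$ is *$K$-robust* if

$$\|g(Ax+n)-x\|\le K\|n\|\qquad\text{for all }x\in\mathcal X,\ n\in\mathbb R^q .$$

A solver $f$ has *error at most $\varepsilon$* if $\|f(Ax)-x\|\le\varepsilon$ for all $x\in\mathcal X$.

Let $\mathsf C(k)$ be the size of the smallest Boolean circuit, with arbitrary two-input gates, that decides satisfiability of formulas encoded in $k$ bits. Malformed strings count as unsatisfiable, and assignments are written as $k$-bit strings. The statement NP ⊄ P/poly means that $\mathsf C$ is not polynomially bounded. If it fails, the polynomial hierarchy collapses [27].

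## 4 Analysis: The Cost of a Jacobian Bound

We begin with the lower bound. It is stated in terms of $\mathsf C(k)$ and uses no unproved assumption.

**Theorem 1 (Lower bound).** *There are absolute constants $C,K_0,\eta_0>0$ with the following property. Let $k\ge C$, $q\ge Ck^3$ and $p>q$. Let $A\in\mathbb R^{q\times p}$ have rank $q$ and smallest singular value $1$, and put $\delta=\sqrt{Ck^3/q}$. Then there are a finite signal set $\mathcal X$ and a distribution $\mu$ on it such that:*

*(i) Some network of size at most $p^C$ is $K_0$-robust. Its Jacobian equals $A^+$ at every $Ax+n$ with $x\in\mathcal X$ and $\|n\|<\eta_0$.*

*(ii) Every network $f$ of size at most $S$, where $S^C\le\mathsf C(k)$, satisfies*

$$\mathbb E_{x\sim\mu}\|f(Ax+n)-x\|\ \ge\ \frac12-\frac{\delta}{2}\,\Lambda_f-\frac2q\qquad\text{for every fixed }n\text{ with }\|n\|\le\eta. \tag{3}$$

*Moreover $\Lambda_{f\circ a}\ge\Lambda_f$, and $\|A^+Ax-x\|=1/2$ for $\mu$-almost every $x$.*

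By (i) and Kirszbraun's theorem, this problem has an exact $K_0$-Lipschitz solver. It also has a small robust solver. By (ii), no solver is at once small, accurate and Lipschitz with a moderate constant.

The idea of the construction is as follows. The unmeasured component of a signal records whether a formula is satisfiable. The measurements contain that formula together with many *locks*, which are auxiliary formulas, and *keys*, which are satisfying assignments for the locks. A witness for the main formula is encoded in the positions of a few locks that have no key.

Noise can destroy keys, but it cannot create a key that does not exist. The witness therefore survives noise of constant norm. A small network, however, cannot tell a nonexistent key from a withheld one. Supplying the few withheld keys is a tiny perturbation, and it removes every trace of the witness. A Lipschitz network would then have to decide satisfiability unaided.

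We next show that the exponent cannot be improved.

**Theorem 2 (Upper bound).** *Suppose that $(A,\mathcal X)$ has a $K$-robust network of size $S$, with $K\ge1$, and let $0<\varepsilon<1$. There is a network $f$ of size polynomial in $S$, $K$, $\|A\|$ and $1/\varepsilon$ that is $O(K\sqrt q\log(2/\varepsilon))$-Lipschitz on $\mathbb R^q$ and satisfies*

$$\|f(Ax+n)-x\|\le56K\|n\|+\varepsilon\qquad\text{for all }x\in\mathcal X,\ n\in\mathbb R^q .$$

If satisfiability has small circuits, the loss disappears.

**Theorem 3 (Necessity of the assumption).** *Suppose that NP ⊆ P/poly. Under the hypotheses of Theorem 2, there is a $10K$-Lipschitz network with error at most $\varepsilon$ and size polynomial in $S$, $K$, $\|A\|$ and $1/\varepsilon$.*

Together these give our main result.

**Corollary 1 (Dichotomy).** *Fix $0\le\theta<1/2$. The following are equivalent, with "polynomial size" understood as in Theorem 2.*

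*(a) NP ⊆ P/poly.*

*(b) For every $\varepsilon\in(0,1)$, every problem with a $K$-robust network, $K\ge1$, has a $10K$-Lipschitz network of polynomial size and error at most $\varepsilon$.*

*(c) Every problem with a $K$-robust network, $K\ge1$, has a network of polynomial size with error at most $1/4$ and $\Lambda_f=O(Kq^\theta)$.*

*If NP ⊄ P/poly, there is an infinite sequence of pairs $(k,q)$ along which the following holds for the problems of Theorem 1. Networks of size $q^{O(1)}$ with $\Lambda_f=O(q^\theta)$ have expected error at least $1/2-o(1)$.*

A stronger hypothesis closes the gap up to logarithms. Suppose that $\mathsf C(k)\ge2^{k^c}$ for some $c>0$ and all large $k$, and take $k=\lceil(\log q)^{2/c}\rceil$. Then (3) shows that polynomial-size networks with error at most $1/4$ have $\Lambda_f\ge\sqrt q/(\log q)^{O(1)}$.

## 5 Consequences for Jacobian Regularization

**Generalization bounds:** The bound in [1, Theorem 3] contains the term $2\eta\Lambda_f$. Fix $\eta>0$ and assume NP ⊄ P/poly. On the problems of Corollary 1, this term grows faster than $q^\theta$ for every polynomial-size network with error at most $1/4$. No training procedure or regularizer can prevent this. In contrast, the robust network has loss at most $K_0\eta$ on every possible sample.

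**Sampled penalties:** In practice the Jacobian is penalized only at training points. For $\eta<\eta_0$, the network in Theorem 1(i) has $\|J\|=\|JA\|=1$ at all of them. Our lower bound therefore does not say that sampled penalties harm accuracy. It says that the suprema used to justify them can be large for all accurate networks of polynomial size.

**Other certificates:** One might hope to replace (2) by a sharper test, applied separately to each input. The same barrier remains. In Theorem 1, noiseless measurements drawn from $\mu$ lie in $\Omega=\{\pm1/(2\sqrt q)\}^q$.

**Theorem 4 (Certification).** *In the setting of Theorem 1(ii), let $V$ be a Boolean circuit of size at most $S$ with inputs in $\Omega$. Suppose that $V$ accepts $u\in\Omega$ only if $\|f(y)-f(u)\|\le1/4$ for all $y$ with $\|y-u\|\le\delta$. Then*

$$\mathbb P_{x\sim\mu}\big(V\text{ accepts }Ax\ \text{ and }\ \|f(Ax)-x\|\le1/4\big)\le\frac12+\frac1q .$$

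The value $1/2$ corresponds to guessing the unmeasured component. Efficient certification thus fails at radius $\delta$, although the robust network is accurate and stable on a ball of constant radius around every noiseless measurement.

## 6 Conclusion

Robustness and Lipschitz continuity are interchangeable for unrestricted solvers. For polynomial-size networks they are interchangeable only if NP ⊆ P/poly. Otherwise they are separated by essentially the square root of the number of measurements.

The separation is a worst-case statement. Our signal sets are constructed for the purpose, and we do not claim that $\mu$ can be sampled efficiently. We make no claim about sparse vectors or natural images. We leave open whether the gap persists when the robust network must also return points of $\mathcal X$.

## 7 Broader Impact

Stability certificates are attractive in applications such as medical imaging. Our results show that a method can be reliable even though no efficient certificate says so. They do not imply that any particular uncertified method is safe.

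# Appendix

## A Proofs

Minima, maxima and clipping are computed exactly by small networks. A Boolean circuit is simulated, with constant overhead, by using $\min(a,b)$ for AND and $1-a$ for NOT. This simulation maps inputs in $[0,1]$ to outputs in $[0,1]$.

### Proof of Theorem 1

We first establish two lemmas. The first encodes a witness as a small set that can be found inside any superset of density at most $1/4$.

**Lemma 1.** *Let $N\ge4$ be a power of two and $t=k(k+2)$. There are sets $T(w)\subset[N]$, for $w\in\{0,1\}^k$, each of size at most $t$, and a circuit of size polynomial in $N$ and $k$ with the following property. Given $E\subset[N]$ with $|E|\le N/4$, the circuit lists every $w$ with $T(w)\subset E$.*

*Proof.* Identify the nonempty binary strings of length at most $k$ with distinct elements of the field of order $N^{k+2}$. Identify that field, as a set, with $[N]^{k+2}$. Choose a uniformly random polynomial of degree less than $N$, and let $\Gamma(z)\subset[N]$ be the set of entries of its value at $z$.

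The values at any $N$ distinct points are independent and uniform. Hence the probability that some $E$ of size at most $N/4$ contains $\Gamma(z)$ for $N$ distinct strings $z$ is at most

$$2^N\cdot2^{(k+1)N}\cdot4^{-(k+2)N}<1 .$$

Fix a polynomial for which this does not happen. Let $T(w)$ be the union of $\Gamma(z)$ over the $k$ nonempty prefixes $z$ of $w$.

Given $E$, grow prefixes one bit at a time, and discard a prefix $z$ whenever $\Gamma(z)\not\subset E$. Fewer than $N$ prefixes survive each of the $k$ rounds. The final survivors are exactly the required strings. ∎

**Lemma 2.** *Let $k$ be large, $s\ge1$ and $0<\alpha<1$. Either $\mathsf C(k)=O(sk/\alpha^2)$, with an absolute constant, or there are distributions $D_1$ on satisfiable formulas and $D_0$ on unsatisfiable formulas such that every circuit $B$ of size at most $s$ satisfies $|\mathbb E_{D_1}B-\mathbb E_{D_0}B|\le\alpha$.*

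*Proof.* Consider the following finite zero-sum game. One player picks $B$. The other picks a satisfiable $\varphi_1$ and an unsatisfiable $\varphi_0$. The payoff is $B(\varphi_1)-B(\varphi_0)$.

If the value is at most $\alpha$, take the two marginals of an optimal strategy of the second player. The bound is two-sided because the circuits are closed under negation.

Otherwise some random circuit accepts every satisfiable formula with probability more than $\alpha$ above that of every unsatisfiable formula. By Hoeffding's inequality and a union bound, some $O(k/\alpha^2)$ sampled circuits estimate all $2^k$ acceptance probabilities to within $\alpha/3$. A threshold on their sum decides satisfiability. ∎

**The signal set.** We use asymptotically good codes [26]. There are constants $R\in\mathbb N$ and $\beta>0$ such that, for each $m$, some code $\{0,1\}^m\to\{\pm1\}^{Rm}$ can be encoded, and decoded from any $\beta m$ errors, by circuits of polynomial size.

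Let $N$ be the largest power of two with $3RkN\le q$. Then $kN>q/(6R)$. If $C$ is large, we also have $t\le N/8$.

A *word* consists of a formula $\varphi$, formulas $\psi_1,\dots,\psi_N$ called locks, and assignments $a_1,\dots,a_N$ called keys. Each of these has $k$ bits. Encode $(\varphi,\psi_1,\dots,\psi_N)$ as one codeword, and encode each key as a separate codeword. Concatenate the codewords, pad with ones to length $q$, and divide by $2\sqrt q$. This identifies words with distinct points $u\in\Omega$.

- A word is *negative* if $\varphi$ is unsatisfiable.
- A word is *positive* if $\varphi$ has a satisfying assignment $w$ such that $\psi_j$ is unsatisfiable for all $j\in T(w)$, and $a_j$ satisfies $\psi_j$ for all $j\notin T(w)$.

Write $b(u)=-1$ for negative words and $b(u)=1$ for positive words. Fix a unit vector $v\in\ker A$, and set

$$\mathcal X=\{A^+u+\tfrac12b(u)v:\ u\text{ positive or negative}\}\ \cup\ \{2A^+u:\ u\in\Omega\}.$$

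We have $\|A^+\|=1$ and $\|u\|=1/2$, and $v$ is orthogonal to the range of $A^+$. Hence $\mathcal X$ lies in the unit ball. The second family serves only to place $\operatorname{conv}(\Omega)$ in the interior of $\operatorname{conv}(A\mathcal X)$.

The distribution $\mu$ will be supported on the first family, where $\|A^+Ax-x\|=1/2$. Since $J=(JA)A^+$, we have $\Lambda_{f\circ a}\ge\Lambda_f$.

**Proof of (i).** Consider the following circuit on sign vectors. It decodes the formula, the locks and the keys. It then forms the set $E$ of indices whose decoded key does not satisfy its lock. It outputs $+1$ if $|E|\le N/4$ and some string in the list of Lemma 1 satisfies $\varphi$. Otherwise it outputs $-1$.

Suppose that its input differs from a positive or negative word $u$ in at most $\beta kN/8$ signs. Then the formula and all locks are decoded correctly, and at most $N/8$ keys are decoded incorrectly.

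If $u$ is negative, no string satisfies $\varphi$, so the output is $-1$. If $u$ is positive, no key can satisfy a lock indexed by $T(w)$. Thus $T(w)\subset E$ and $|E|\le t+N/8\le N/4$, so the output is $+1$.

We now turn this circuit into a network. Choose $4q$ disjoint open intervals of equal length that partition $(-1/2,1/2)$ up to endpoints. For each interval, take the ramp that equals $0$ on its left and $1$ on its right. Apply this ramp to every coordinate of $2\sqrt q\,y$. Feed the result to a simulation of the circuit, with output rescaled to $[-1,1]$.

Each coordinate lies in at most one interval, so at least $3q$ of the $4q$ copies receive Boolean inputs. Let $y=u+n$. A wrong bit in such a copy requires $2\sqrt q\,|n_j|\ge1/2$, so there are at most $16q\|n\|^2$ wrong bits. This is at most $\beta kN/8$ when

$$\|n\|\le\eta_0:=\min\big(0.1,\sqrt{\beta/(768R)}\big).$$

In that case, $b(u)$ times the average of the $4q$ outputs is at least $1/2$.

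Let $\chi(y)\in[0,1]$ be the piecewise linear function of $\|y\|_1/\sqrt q$ that equals $1$ below $0.6$, equals $0$ above $0.9$, and is linear in between. Let $h(y)$ be twice the average output, clipped to $[-\chi(y),\chi(y)]$.

Within distance $\eta_0$ of a positive or negative word $u$, we have $h=b(u)$. Within distance $\eta_0$ of $2\Omega$, we have $h=0$. Define

$$g(y)=A^+y+\tfrac12h(y)v .$$

For $x\in\mathcal X$ and $\|n\|\le\eta_0$, this gives $g(Ax+n)=x+A^+n$. For larger noise,

$$\|g(Ax+n)-x\|^2\le\|n\|^2+1\le(1+\eta_0^{-2})\|n\|^2 .$$

This proves (i), with $K_0=(1+\eta_0^{-2})^{1/2}$.

**Proof of (ii).** Every network has size at least $q$. We may therefore assume $q^C\le\mathsf C(k)$, since otherwise (3) is vacuous for any $\mu$.

Apply Lemma 2 with $s=\lfloor\sqrt{\mathsf C(k)}\rfloor$ and $\alpha=q^{-2}$. For large $C$ the first alternative is impossible, so we obtain $D_1$ and $D_0$. Fix a satisfying assignment $w(\psi)$ for each satisfiable formula $\psi$.

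We define four distributions on words. In each of them, $\varphi$ is drawn first and the locks are then drawn independently. A lock that is *given its key* has $a_j=w(\psi_j)$. A *blank* key is $0^k$. When $\varphi\sim D_1$, write $T=T(w(\varphi))$.

| | Formula | Locks | Keys |
|---|---|---|---|
| $P_+$ | $D_1$ | $D_0$ on $T$, $D_1$ el&#8203;sewhere | blank on $T$, given elsewhere |
| $Q_+$ | $D_1$ | all $D_1$ | blank on $T$, given elsewhere |
| $Q_-$ | $D_1$ | all $D_1$ | all given |
| $P_-$ | $D_0$ | all $D_1$ | all given |

The distribution $P_+$ is supported on positive words and $P_-$ on negative words. Let $\mu$ be the law of $A^+u+\frac12b(u)v$ for $u\sim\frac12(P_++P_-)$.

For every circuit $B$ on $\Omega$ of size $S^{O(1)}$, with an absolute exponent, we claim that

$$|\mathbb E_{P_+}B-\mathbb E_{Q_+}B|\le t\alpha,\qquad |\mathbb E_{Q_-}B-\mathbb E_{P_-}B|\le\alpha . \tag{4}$$

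For the first inequality, condition on $\varphi$ and change the laws of the locks in $T$ one at a time. Fix all other locks and keys. The key of the lock being changed is blank, so the word is obtained from that lock by the encoding circuit alone. Composing the encoder with $B$ gives a circuit of size $S^{O(1)}\le s$, provided $C$ is large. By Lemma 2, each change costs at most $\alpha$.

For the second inequality, fix all locks and keys, which are independent of $\varphi$, and apply Lemma 2 to $\varphi$. The keys are hard-wired in both arguments, so we never need to compute them.

Using the same formula and locks couples $u^+\sim Q_+$ with $u^-\sim Q_-$. These words differ in at most $t$ encoded keys. Hence

$$\|u^+-u^-\|\le\sqrt{Rkt/q}\le\delta . \tag{5}$$

Now fix $f$ and $n$, and let $H(u)$ be $2\langle f(u+n),v\rangle$ clipped to $[-1,1]$. The segment from $u^++n$ to $u^-+n$ lies in the interior of $\operatorname{conv}(\mathcal Y)$. By (5),

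$$\mathbb E_{Q_+}H-\mathbb E_{Q_-}H\le2\delta\Lambda_f .$$

A circuit of size $S^{O(1)}$ computes a function $\widetilde H:\Omega\to[-1,1]$ with $|\widetilde H-H|\le1/q$. Apply (4) to each test $\mathbf 1\{\widetilde H\ge r\}$ and integrate over $r\in[-1,1]$. Since $t+1\le q$, we obtain

$$\mathbb E_{P_+}H-\mathbb E_{P_-}H\le2\delta\Lambda_f+\frac4q+2(t+1)\alpha\le2\delta\Lambda_f+\frac6q .$$

Finally, for $x=A^+u+\frac12b(u)v$, projecting onto $v$ gives

$$\|f(u+n)-x\|\ge\tfrac12\big(1-b(u)H(u)\big).$$

The expectation of the right-hand side is $\frac12-\frac14(\mathbb E_{P_+}H-\mathbb E_{P_-}H)$. This proves (3). ∎

### Proof of Theorem 2

We use the following elementary fact. Let $\|\Psi\|\le M$ everywhere, and let $\xi$ be uniform in the ball of radius $r$ in $\mathbb R^q$. Then

$$y\mapsto\mathbb E\,\Psi(y+\xi)\quad\text{is }(M\sqrt q/r)\text{-Lipschitz}. \tag{6}$$

Indeed, translating the density of $\xi$ by $h$ changes it in $L^1$ by at most $2\omega_{q-1}\|h\|/(\omega_qr)\le\sqrt q\,\|h\|/r$. Here $\omega_q$ is the volume of the unit ball.

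The expectation in (6) is not a network, and a finite average could retain very steep pieces. The next two lemmas resolve this.

Both proofs of this appendix that build Lipschitz networks rely on an approximate square. Let $\mathrm{sq}$ be the even piecewise linear interpolant of $\min(a^2,4)$ on a fine uniform grid. It is $4$-Lipschitz, and polynomially many pieces give any inverse-polynomial accuracy. Put

$$\mathrm{mult}(a,b)=\tfrac14\big(\mathrm{sq}(a+b)-\mathrm{sq}(a-b)\big).$$

This approximates $ab$ on $[-1,1]^2$ and vanishes whenever $a=0$.

**Lemma 3.** *Let $G$ be a network of size $S$ with outputs in $[-1,1]^p$. Let $D\ge1$ and $0<\zeta\le1$, and let $\Pi$ denote clipping to $[-D,D]^q$. There is a network $\widetilde G$, with size and Lipschitz constant polynomial in $S$, $D$ and $1/\zeta$, such that every value $\widetilde G(y)$ is within $\zeta$ of*

$$\operatorname{conv}\{G(z):z\in\mathcal G,\ \|z-\Pi y\|\le\zeta\}.$$

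*Here $\mathcal G$ is a rational product grid that depends only on $q,D,\zeta$ and has polynomially many points per axis.*

*Proof.* Replace $y$ by $\Pi y$. Put $\ell=1/\lceil\sqrt q/\zeta\rceil$ and $M=q+1$. Divide the line into half-open intervals of length $\ell/M$, coloured cyclically with $M$ colours. For each colour $i$, choose two continuous piecewise linear functions.

- The function $\rho_i$ is constant between consecutive middle thirds of the intervals of colour $i$. There its value is a multiple of $\ell/M$ within $\ell$ of its argument.
- The function $\lambda_i$ takes values in $[0,1]$, vanishes on those closed middle thirds, equals $1$ outside the intervals of colour $i$, and is $(3M/\ell)$-Lipschitz.

Both have polynomially many pieces on $[-D,D]$. Apply $\rho_i$ coordinatewise, and set

$$\alpha_i(y)=\min_j\lambda_i(y_j),\qquad w_i=\min\Big(1,\sum_{l\le i}\alpha_l\Big)-\min\Big(1,\sum_{l<i}\alpha_l\Big).$$

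The $q$ coordinates of $y$ miss some colour, so some $\alpha_i(y)$ equals $1$. Hence $0\le w_i\le\alpha_i$ and $\sum_iw_i=1$. Define

$$\widetilde G(y)=\sum_i\mathrm{mult}\big(w_i(y),G(\rho_i(y))\big),$$

with $\mathrm{mult}$ applied to each output coordinate at accuracy $\zeta/(M\sqrt p)$.

The $i$th term vanishes where $w_i=0$. Where $w_i>0$, the point $\rho_i(y)$ is a locally constant grid point within $\zeta$ of $y$. This gives the approximation property. It also shows that the derivative of each term is bounded almost everywhere in terms of those of $\mathrm{mult}$ and $w_i$ alone. Each term is continuous and piecewise linear, so the Lipschitz bound follows. ∎

**Lemma 4.** *Let $\Phi(y,\xi)$ be a network of size $S$ that is $B$-Lipschitz in $y$ for every $\xi$. Let $\xi$ be random with entries in $[-1,1]$, and suppose that $\mathbb E\,\Phi(\cdot,\xi)$ is $L$-Lipschitz. Then there are points $\xi^1,\dots,\xi^r$ in the support of $\xi$, with $r$ polynomial in $S$ and $B$, such that $\frac1r\sum_i\Phi(\cdot,\xi^i)$ is $(L+1)$-Lipschitz.*

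*Proof.* Let $J(y,\xi)$ be the matrix given by the chain rule, with the ReLU derivative at zero set to zero. It depends only on which neurons are active.

For each $\xi$, the activation pattern is locally constant at almost every $y$. By Fubini's theorem there is a countable dense set $\mathcal D$ such that, at each $y\in\mathcal D$, this holds for almost every $\xi$. At such $y$ we have $\|J(y,\xi)\|\le B$ almost surely. By dominated convergence, also $\|\mathbb EJ(y,\xi)\|\le L$.

Fix $\xi^1,\dots,\xi^r$. We count the joint activation patterns of the $r$ copies as $y$ varies, taking the neurons in topological order. Once the states of the earlier neurons are fixed in all copies, the $r$ pre-activations of the next neuron are affine in $y\in\mathbb R^q$. They produce at most $\sum_{i\le q}\binom ri\le(r+1)^q$ patterns. There are therefore at most $(r+1)^{qS}$ joint patterns.

Now draw the $\xi^i$ independently. Symmetrization and Massart's finite-class lemma [28, Chapter 26] give, for each matrix entry $(a,b)$,

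$$\mathbb E\sup_{y\in\mathcal D}\Big|\frac1r\sum_iJ_{ab}(y,\xi^i)-\mathbb EJ_{ab}(y,\xi)\Big|\le2B\sqrt{\frac{2\log\big(2(r+1)^{qS}\big)}{r}} .$$

Sum over the $pq$ entries and take $r$ polynomially large. For some sample, the averaged network then has Jacobian norm at most $L+1$ throughout $\mathcal D$. Every full-dimensional linear piece meets $\mathcal D$, which proves the lemma. ∎

We can now prove the theorem. Clip the outputs of the robust network to $[-1,1]$. Apply Lemma 3 with $D=\lceil\|A\|\rceil+1$ and $\zeta=\varepsilon/(4K)$. Clipping does not increase the distance to $x$ or to $Ax$. We therefore obtain a network $\tilde g$ of polynomial size and Lipschitz constant such that

$$\|\tilde g(y)-x\|\le K\|y-Ax\|+\varepsilon/2\qquad\text{for all }x\in\mathcal X,\ y\in\mathbb R^q. \tag{7}$$

We also need a network $c$ that is the identity on the unit ball of $\mathbb R^p$ and satisfies $\|c\|\le2$. Take $\mathrm{sq}$ with accuracy $1/p$, and let $\kappa(w)$ be $3-\sum_j\mathrm{sq}(w_j)$ clipped to $[0,1]$. Then $\kappa=1$ for $\|w\|\le1$ and $\kappa=0$ for $\|w\|\ge2$. Let $c(w)$ be $w$ clipped to $[-\kappa(w),\kappa(w)]$. This network has polynomial size and Lipschitz constant. Write

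$$c_j(w)=12\cdot2^{-j}\,c(2^jw/12).$$

Choose $m$ with $\varepsilon/4<2^{-m}\le\varepsilon/2$. For $0\le j\le m$, let $\xi_j$ be independent and uniform in the ball of radius $2^{-j}/K$. Define

$$\Phi(y,\xi)=c_0\big(\tilde g(y+\xi_0)\big)+\sum_{j=1}^mc_j\big(\tilde g(y+\xi_j)-\tilde g(y+\xi_{j-1})\big).$$

The $j$th term has norm at most $24\cdot2^{-j}$. Applying (6) to each of its random arguments shows that its expectation is $36K\sqrt q$-Lipschitz. Thus $\mathbb E\,\Phi(\cdot,\xi)$ is $36(m+1)K\sqrt q$-Lipschitz.

Next fix any $\xi$ in the support, and let $y=Ax+n$. If $K\|n\|>1$, then $\|\Phi-x\|\le49\le49K\|n\|$.

Otherwise let $j\le m$ be the largest index with $K\|n\|\le2^{-j}$. For every $i\le j$, inequality (7) gives $\|\tilde g(y+\xi_i)-x\|\le4\cdot2^{-i}$. Hence $c_0,\dots,c_j$ act as the identity, and the terms up to index $j$ telescope to $\tilde g(y+\xi_j)$. There are two cases.

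- If $j=m$, the error is at most $K\|n\|+\varepsilon$ by (7).
- If $j<m$, the remaining terms have total norm at most $24\cdot2^{-j}$. The error is then at most $28\cdot2^{-j}\le56K\|n\|$.

The bound $56K\|n\|+\varepsilon$ therefore holds for every $\xi$, and it is preserved by averaging. Lemma 4 supplies the required network. ∎

### Proof of Theorem 3

Replace $K$ by $\lceil K\rceil$. It then suffices to obtain Lipschitz constant $4K+2$, which is at most ten times the original value of $K$. We use the standard fact that NP ⊆ P/poly gives polynomial-size circuits for every language in the polynomial hierarchy. This follows by removing one quantifier at a time.

The set $\mathcal X$ may have no short description, so we first extract a substitute from the robust network $g$.

Put $D=\lceil\|A\|\rceil+1$, $L=2K$ and $\tau=1/\lceil24K/\varepsilon\rceil$. Let $\mathcal N$ be a rational product grid, with polynomially many points per axis, that is a $\tau$-net of $[-D,D]^q$. Let $\hat g$ be a polynomial-size circuit that approximates $g$ on $\mathcal N$ to within $K\tau$. Call $a\in\mathcal N$ *regular* if

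$$\|\hat g(a')-\hat g(a)\|^2\le L^2\|a'-a\|^2+(6K\tau)^2\qquad\text{for all }a'\in\mathcal N .$$

Suppose that $\|a-Ax\|\le\tau$ for some $x\in\mathcal X$. Robustness gives

$$\|\hat g(a)-x\|\le2K\tau,\qquad\|\hat g(a')-x\|\le K\|a'-a\|+2K\tau .$$

Hence $\|\hat g(a')-\hat g(a)\|\le K\|a'-a\|+4K\tau$, and $a$ is regular.

For $y,z\in\mathbb R^q$ and $w\in\mathbb R^p$, define

$$\Psi_y(w,z)=\max_{a\text{ regular}}\Big[\|w-\hat g(a)\|^2-L^2\|z-a\|^2\Big]+2L^2\|z-y\|^2 .$$

Expand the squares. Up to a term depending only on $y$, this is $\|(w,Lz)-(0,2Ly)\|^2$ plus a convex function of $(w,Lz)$ that does not depend on $y$. The minimizer, in the variables $(w,Lz)$, is therefore the value of a proximal map at $(0,2Ly)$. Proximal maps are nonexpansive, so its $w$-component $F(y)$ is $2L=4K$-Lipschitz.

For regular $a$ we have

$$\Psi_a(\hat g(a),a)\le(6K\tau)^2\qquad\text{and}\qquad\Psi_a(w,z)\ge\|w-\hat g(a)\|^2 .$$

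Thus $\|F(a)-\hat g(a)\|\le6K\tau$. Choosing $a$ within $\tau$ of $Ax$ gives

$$\|F(Ax)-x\|\le4K\tau+6K\tau+2K\tau\le\varepsilon/2 .$$

We next show that $F$ can be evaluated approximately. For polynomially bounded $y$, the minimizer lies in a ball whose radius has polynomially many bits. On that ball $\Psi_y$ is strongly convex, and its Lipschitz constant has polynomially many bits. Minimizing over a dyadic grid with polynomially many bits per coordinate therefore gives $F(y)$ to any prescribed inverse-polynomial accuracy.

The bits of the lexicographically first grid minimizer are defined from $y$, the parameters and the description of $\hat g$ by a fixed number of polynomially bounded quantifiers. By our assumption they have polynomial-size circuits.

Put $r=\varepsilon/(16K)$ and $\zeta=r/(6K\sqrt q)$. On the grid $\mathcal G$ of Lemma 3, each coordinate takes polynomially many values, so a small network extracts its bits. Simulating the circuit gives a network $G$, with outputs in $[-1,1]^p$, that is within $\zeta$ of the clipped value of $F$ on $\mathcal G$.

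Let $\bar F(y)$ be $F(\Pi y)$ clipped to $[-1,1]$. This map is $4K$-Lipschitz and has error at most $\varepsilon/2$. Lemma 3 gives a network $\widetilde G$ with

$$\|\widetilde G-\bar F\|\le(2+4K)\zeta\le r/\sqrt q\qquad\text{everywhere}.$$

Let $\xi$ be uniform in the ball of radius $r$. Applying (6) to $\widetilde G-\bar F$ shows that $\mathbb E\,\widetilde G(\cdot+\xi)$ is $(4K+1)$-Lipschitz. For every $\xi$ in that ball and every $x\in\mathcal X$,

$$\|\widetilde G(Ax+\xi)-x\|\le r+4Kr+\varepsilon/2\le\varepsilon .$$

Lemma 4 completes the proof. ∎

### Proof of Corollary 1

Theorem 3 shows that (a) implies (b), and (b) immediately implies (c).

Suppose that (a) fails. Then $\log\mathsf C(k)/\log k\to\infty$ along some infinite sequence of $k$. Fix an integer $r\ge4$ with $3/(2r)<1/2-\theta$, and put $q=k^r$. Then $\delta q^\theta\to0$.

Along this sequence, any size $S=q^{O(1)}$ eventually satisfies $S^C\le\mathsf C(k)$. Inequality (3) now gives the last assertion of the corollary. Taking $p=q+1$, with $A$ a coordinate projection, shows that (c) fails. ∎

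### Proof of Theorem 4

We keep the notation of the proof of Theorem 1, with $n=0$. For $b\in\{+1,-1\}$, let $\mathcal E_b$ be the set of $u\in\Omega$ such that $V$ accepts $u$ and $b\widetilde H(u)\ge0.4$. Membership in each set is decided by a circuit of size $S^{O(1)}$.

Suppose that a signal with label $b$ is reconstructed to within $1/4$. Then $bH(u)\ge1/2$. If $V$ also accepts $u$, then $u\in\mathcal E_b$, since $q\ge10$. The probability in the theorem is therefore at most

$$\tfrac12\big(P_+(\mathcal E_{+1})+P_-(\mathcal E_{-1})\big).$$

Consider the coupling in (5). If $V$ accepts $u^+$, then $\|f(u^+)-f(u^-)\|\le1/4$, and so

$$|\widetilde H(u^+)-\widetilde H(u^-)|\le\frac12+\frac2q<0.8 .$$

The events $u^+\in\mathcal E_{+1}$ and $u^-\in\mathcal E_{-1}$ are thus disjoint, which gives $Q_+(\mathcal E_{+1})+Q_-(\mathcal E_{-1})\le1$. By (4), the probability in the theorem is at most $\frac12\big(1+(t+1)\alpha\big)\le\frac12+\frac1q$. ∎
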